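# Sum-of-Squares Convexification of a Planar Region Bounded by Conics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal S\subset\mathbb R^2$ be a compact set defined by affine and irreducible quadratic inequalities whose active gradients are linearly independent at every feasible point. We determine how fast the moment–sum-of-squares hierarchy with products of constraints approaches the lifted convex hull of $\mathcal S$. If a reverse-convex boundary arc ends at a vertex, the worst error at order $r$ over normalized quadratic objectives is $\Theta(r^{-8})$. Otherwise the hierarchy is exact at a finite order when $\mathcal S$ is connected, and its error is $e^{-\Theta(r)}$ when $\mathcal S$ is disconnected. Under the same assumptions in any dimension $n\ge2$, the hierarchy without products is exact at order one if no two constraints are active at a common feasible point, and otherwise has error $\Omega(r^{-8})$.

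## 1 Introduction

We consider nonempty compact sets
$$
\mathcal S=\{x\in\mathbb R^n\mid g_1(x)\ge0,\dots,g_m(x)\ge0\}
$$
defined by polynomials of degree at most two. The guiding example is
$$
\mathcal G=\{x\in\mathbb R^2\mid x_1\ge\tfrac12,\ x_2\ge\tfrac12,\ x_1x_2\le1\}.
$$
The lifted convex hull $\bar{\mathcal C}(\mathcal S)$ is the convex hull of the matrices $\binom1x\binom1x^\top$ with $x\in\mathcal S$. Its valid inequalities form the cone $\mathcal N(\mathcal S)$ of quadratics that are nonnegative on $\mathcal S$.

Zhang, Ouyang and Yang [1] found the extreme rays of $\mathcal N(\mathcal G)$ and derived a semidefinite description of $\bar{\mathcal C}(\mathcal G)$. For the unbounded set $\{x\ge0,\ x_1x_2\le1\}$ they proved more: every nonnegative quadratic has a sum-of-squares certificate of bounded degree [2]. Their description for $\mathcal G$ has a different form, built from two faces attached to the ends of the hyperbolic arc. This contrast raises a general question. When does the standard hierarchy already produce the lifted convex hull, and how far off is it when it does not?

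For $e\in\{0,1\}^m$ write $g^e=\prod_i g_i^{e_i}$, and let
$$
T_r=\Big\{\sum_e\sigma_eg^e\ \Big|\ \sigma_e\text{ is a sum of squares},\ \deg(\sigma_eg^e)\le2r\Big\}.
$$
Let $M_r\subseteq T_r$ be the cone that uses only $1,g_1,\dots,g_m$. The quadratics in these cones define the order-$r$ relaxations of $\bar{\mathcal C}(\mathcal S)$ with and without products [3, 4]. Fix a norm on quadratics and set
$$
\varepsilon_r=\inf\{\varepsilon\ge0\mid q+\varepsilon\in T_r\ \text{ for all }q\in\mathcal N(\mathcal S)\text{ with }\|q\|\le1\}.
$$
Define $\varepsilon_r^M\ge\varepsilon_r$ in the same way from $M_r$. These numbers measure the worst relaxation gap over quadratic objectives.

For a generic objective the hierarchy converges finitely [5], but the order may depend on the objective. Orders that work for all *linear* objectives were obtained under curvature assumptions in [6, 7]. Obstructions to such orders were found in [8, 9] by restricting certificates to a line. For all *quadratic* objectives, exactness is known for triangles and planar boxes [10] and for ellipsoids with disjoint hollows [11]; see also the non-intersecting constraints of [12].

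On the quantitative side, the error is $O(r^{-2})$ on boxes, balls and simplices, for objectives of any fixed degree [13, 14]. Polynomial lower bounds are known for a degenerate description of an interval [15] and, without products, for a quartic on the square [16]. Exponential upper bounds are known for a fixed trigonometric objective under a nondegeneracy condition [17]. These results do not determine $\varepsilon_r$ even for $\mathcal G$.

Our main result determines the order of $\varepsilon_r$ for every regular planar system, as defined in Section 2.1. There are three possibilities: eventually zero, $e^{-\Theta(r)}$, and $\Theta(r^{-8})$. The shape of the region decides which one occurs, and $\mathcal G$ belongs to the third class. Our second result holds in every dimension $n\ge2$. For regular systems and the hierarchy without products, the sufficient condition of [11] is also necessary for exactness at any finite order.

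Several ideas are borrowed. Boundary reduction and the comparison of contact multiplicities come from [1]. The passage from local to global certificates adapts Scheiderer's local–global method [18] and his use of infinitesimal coefficients to bound degrees [19]. The lower bounds combine restriction to lines [8, 9] with polynomial growth estimates as in [15].

Section 2 proves the planar classification, Section 3 treats the hierarchy without products, and Section 4 closes with the limits of the results.

## 2 Classification of convergence rates

### 2.1 Main theorem

Call the system $g_1,\dots,g_m$ *regular* if:

- $\mathcal S$ is nonempty and compact;
- each $g_i$ is a nonconstant affine function or an irreducible quadratic;
- the gradients of the active constraints are linearly independent at every point of $\mathcal S$.

In the plane, a *vertex* is a point of $\mathcal S$ with two active constraints. A quadratic constraint that is active somewhere defines a nonsingular conic. It is *convex* if its $3\times3$ coefficient matrix has signature $(+,-,-)$, and *reverse convex* if the signature is $(+,+,-)$. On a tangent line, away from the point of contact, a convex constraint is negative and a reverse-convex constraint is positive.

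**Theorem 2.1.** *Let $\mathcal S\subset\mathbb R^2$ be given by a regular system. There are constants $c,C>0$ such that the following hold for all sufficiently large $r$.*

1. *If no reverse-convex constraint is active at a vertex and $\mathcal S$ is connected, then $\mathcal N(\mathcal S)\subset T_r$, so $\varepsilon_r=0$.*
2. *If no reverse-convex constraint is active at a vertex and $\mathcal S$ is disconnected, then $e^{-Cr}\le\varepsilon_r\le e^{-cr}$.*
3. *If some reverse-convex constraint is active at a vertex, then $cr^{-8}\le\varepsilon_r\le Cr^{-8}$.*

Convex polygons and regular intersections of filled ellipses fall under the first case. The set $\{x_1x_2\ge1,\ x_1^2+x_2^2\le9\}$ falls under the second, and $\mathcal G$ under the third.

Redundant constraints do not make the hierarchy exact for $\mathcal G$. By Proposition 2.11, the rate remains $\Theta(r^{-8})$ after adding the bounds $x_i\le2$. By Proposition 2.9, no finite polynomial description of $\mathcal G$ gives an exact order.

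### 2.2 Road map of the proof

We call a quadratic *PSD* if its full coefficient matrix is positive semidefinite. For the upper bounds, we study a sequence of nonnegative quadratics near each point and distinguish whether its limit is PSD. Non-PSD limits have exact local certificates. PSD limits reduce to a problem in one variable, which loses $r^{-8}$ in a single configuration. In the first case of the theorem, a count of boundary contacts removes the degenerate limits altogether.

We use the following classical facts; see [20, 21] for the first two.

- **Schmüdgen's theorem.** A polynomial positive on the compact set $\mathcal S$ lies in some $T_r$.
- **Real Nullstellensatz.** If $f$ vanishes on a set defined by finitely many weak polynomial inequalities, then some $-f^{2N}$ lies in the preordering they generate.
- **S-lemma.** If a quadratic $g$ is positive somewhere and a quadratic $q$ is nonnegative on $\{g\ge0\}$, then $q-\mu g$ is PSD for some $\mu\ge0$.
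- **Markov–Lukács theorem.** A polynomial of degree at most $2d$ that is nonnegative on $[\alpha,\beta]$ equals $A^2+(t-\alpha)(\beta-t)B^2$ with $\deg A\le d$ and $\deg B<d$.
- **Chebyshev growth.** A polynomial of degree $O(r)$ that is bounded by $1$ on a fixed real ball is bounded by $e^{O(r)}$ on each fixed compact complex set.

**Lemma 2.2.** *Let $K\subseteq\mathbb R^2$ be convex with nonempty interior. Let $q$ be a quadratic, nonnegative on $K$, whose coefficient matrix has exactly one negative eigenvalue. Then $q-\ell_1\ell_2$ is PSD for some affine $\ell_1,\ell_2$ that are nonnegative on $K$.*

*Proof.* After homogenization, $\{q<0\}=E\cup(-E)$ for an open convex cone $E$. Separate the cone over $K$ from $E$ and from $-E$. This gives linear forms $\ell_1,\ell_2\ge0$ on $K$ with $\ell_1<0<\ell_2$ on $E$. Hence $\ell_1\ell_2\ge0$ implies $q\ge0$. Apply the S-lemma and absorb the multiplier into $\ell_1$. ∎

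**Conventions on sequences.** To avoid repeated passage to subsequences, we fix a free ultrafilter on the indices $\nu\in\mathbb N$ and suppress $\nu$. Assertions about a sequence hold for almost all $\nu$, and a bar denotes its limit. Constants and neighborhoods do not depend on $\nu$ or $r$.

A sequence of real analytic functions is *tame* at $p$ if it is holomorphic and uniformly bounded on a complex neighborhood of $p$. It then converges with all derivatives. A *positive unit* is a tame $c$ with $\bar c(p)>0$.

A bounded sequence of quadratics $f$, possibly depending on $r$, is *certified near $p$* if there are a real disc about $p$ and a constant $C$ with the following property. For almost all $\nu$ and every $r\ge1$, some $E\in T_{Cr}$ satisfies $|f-E|\le e^{-r}$ on the whole disc.

**Lemma 2.3.** *Let $\xi$ be tame with $\bar\xi(p)=0$. Let $I=[-\delta,\delta]$; if $\xi$ is a constraint times a positive unit, we also allow $I=[0,\delta]$. Suppose that near $p$, $f$ is a sum of boundedly many terms $g^ec\,u^2\psi(\xi)$. Here $c$ is a positive unit, $\psi\ge0$ on $I$, and the real analytic functions $u,\psi$ are bounded by $e^{O(r)}$ on complex neighborhoods of $p$ and $0$. Then $f$ is certified near $p$.*

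*Proof.* Shrink $I$ and the neighborhoods. For any fixed $A$, Taylor polynomials of degree $O(r)$ approximate all these functions within $e^{-Ar}$. Replace $\psi$ by its Taylor polynomial plus $e^{-Ar}$, and apply the Markov–Lukács theorem. By Chebyshev growth, the resulting squares are bounded by $e^{O(r)}$ near $0$. Each interval factor is a positive unit, or a constraint times a positive unit.

Positive units have tame square roots. So, up to the error already made, $f$ is a sum of terms $g^ev^2$ with $v$ analytic and bounded by $e^{O(r)}$. Replace each $v$ by a sufficiently long Taylor polynomial, again of degree $O(r)$. ∎

**Lemma 2.4 (Gluing).** *If $f$ is certified near every point of $\mathbb R^2$, then there is $C$ such that $f+e^{-r/2}\in T_{Cr}$ for all $r\ge C$.*

*Proof.* Take a square $Q=[-R,R]^2$ containing $\mathcal S$ in its interior, and let $Q'=[-R-1,R+1]^2$. Choose finitely many discs $D_j$ with certificates $E_j$ such that the concentric discs of half the radius cover $Q'$. Partition $Q'$ into measurable sets $Y_j$ contained in these smaller discs. With $\Lambda=\operatorname{diam}(Q')^2$, put
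$$
\Phi_j(x)=\frac{2N+1}{\pi\Lambda}\int_{Y_j}\big(1-|x-y|^2/\Lambda\big)^{2N}dy .
$$
Each $\Phi_j$ is a sum of squares. On $Q$ we have $0\le1-\sum_j\Phi_j\le e^{-cN}$, and on $Q\setminus D_j$ we have $\Phi_j\le e^{-cN}$. Chebyshev growth gives $|f-E_j|\le e^{O(r)}$ on $Q$. Taking $N$ to be a large multiple of $r$ therefore gives
$$
\Big|f-\sum_j\Phi_jE_j\Big|\le2e^{-r}\quad\text{on }Q.
$$

Expand this difference in products $\Theta$ of Chebyshev polynomials in $x_1/R$ and $x_2/R$. There are $O(r^2)$ coefficients, each of size at most $8e^{-r}$. Schmüdgen's theorem applies to $R^2-x_i^2$, so $1-\Theta^2\in T_{O(r)}$. Then $2(1\pm\Theta)=(1\pm\Theta)^2+(1-\Theta^2)\in T_{O(r)}$, and the claim follows. ∎

### 2.3 The non-PSD case

Let $\mathcal A$ be the ring of sequences of polynomials with bounded degrees and coefficients, two sequences being identified if they almost always agree. Let $\mathcal B\subset\mathcal A$ be the subring of bounded real sequences.

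**Lemma 2.5.** *Let $q$ be a bounded sequence in $\mathcal N(\mathcal S)$, and let $p\in\mathcal S$. Suppose that $\bar q(p)>0$ or that $\bar q$ is not PSD. Then there is a fixed polynomial $s$ with $s(p)\neq0$ and a finite identity*
$$
s^2q=\sum_jg^{e_j}c_ju_j^2,\qquad c_j,u_j\in\mathcal A,\quad\bar c_j(p)>0. \tag{1}
$$

*Proof.* We may assume $\bar q(p)=0$. Then $p\in\partial\mathcal S$, since an interior zero would make $\bar q$ PSD. We allow fixed denominators that do not vanish at $p$, and clear them at the end. All divisions below are linear operations in fixed finite-dimensional spaces, so they preserve boundedness.

An active curve $g_1=0$ has a rational parameter $\tau$ vanishing at $p$. Modulo $g_1$ we have $q=Q(\tau)/d(\tau)^2$, where $\deg Q\le4$ and $d$ is fixed with $d(0)\ne0$.

Suppose only $g_1$ is active. The Markov–Lukács theorem on $[-\delta,\delta]$ gives $q=a^2+cb^2+g_1k$, with $c$ a positive unit. Both $\bar a$ and $\bar b$ vanish at $p$, so $\nabla\bar q(p)=\bar k(p)\nabla g_1(p)$. This gradient is nonzero, because a quadratic form that is nonnegative on a half-plane is PSD. Hence $\bar k(p)>0$.

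Suppose $g_1$ and $g_2$ are active. The same theorem on $[0,\delta]$ gives
$$
q\equiv a_1^2+c_1g_2b_1^2\pmod{g_1},\qquad q\equiv a_2^2+c_2g_1b_2^2\pmod{g_2}, \tag{2}
$$
with positive units $c_i$. Choose signs so that $a_1(p)=a_2(p)=\sqrt{q(p)}$. Since $g_1,g_2$ are local coordinates, some $a$ is congruent to $a_i$ modulo $g_i$ for both $i$. Thus
$$
q=a^2+c_1g_2b_1^2+c_2g_1b_2^2+g_1g_2k .
$$
If $\bar b_1(p)\neq0$, then $c_1b_1^2+g_1k$ is a positive unit and we are done. The case $\bar b_2(p)\ne0$ is symmetric.

Otherwise $\nabla\bar q(p)=0$, and the second-order part of $\bar q$ is $(\alpha g_1+\beta g_2)^2+\bar k(p)g_1g_2$. This form is nonnegative on the quadrant and is not PSD. Its mixed coefficient therefore exceeds $2|\alpha\beta|$, which gives $\bar k(p)>0$. ∎

**Proposition 2.6.** *Let $q$ be a bounded sequence in $\mathcal N(\mathcal S)$. If $\bar q$ is not PSD and its zero set $Z$ in $\mathcal S$ is finite, then almost all members of the sequence lie in one $T_r$.*

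*Proof.* Let $\mathcal T\subset\mathcal A$ consist of the sequences that almost always lie in one $T_r$. Schmüdgen's theorem, applied to large constants plus or minus monomials, shows that $1$ is interior to $T_r$ among the polynomials of a given degree once $r$ is large. Hence $a\in\mathcal T$ whenever $\bar a>0$ on $\mathcal S$.

Put $\mathcal T'=\mathcal T+q^2\mathcal A$. This is a preordering, so $J=\mathcal T'\cap(-\mathcal T')$ is an ideal. Adding a large multiple of $q^2$ shows that
$$
\bar a>0\text{ on }Z\quad\Longrightarrow\quad a\in\mathcal T'. \tag{3}
$$
We may assume $Z\neq\emptyset$. Let $h$ be the product of the constraints that are active somewhere.

*Step 1: some power of $h$ lies in $J$.* Take a closed semialgebraic neighborhood of $\bar q$ in $\mathcal N(\mathcal S)$ with no PSD member. It is a finite union of basic closed sets [21, Theorem 2.7.2], and one of them, $W$, contains almost all members of the sequence.

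No quadratic in $W$ has an interior zero. Hence $h(x)$ vanishes on $\{(f,x)\in W\times\mathcal S\mid -f(x)^2\ge0\}$. Apply the real Nullstellensatz with the coefficients of $f$ as additional variables, and substitute $f=q$. This gives $-h^{2N}\in\mathcal T'$, so $H:=h^{2N}\in J$.

*Step 2: each $f\in\mathcal A$ satisfies $P(f)\in J$ for a monic $P\in\mathcal B[t]$ whose limit has all its roots in $\bar f(Z)$.* Every irreducible factor of $h$ vanishes on a boundary arc, so $\bar q^2$ and $H$ are coprime. For large $D$, consider the map
$$
(a,b)\mapsto aq^2+bH,\qquad\deg a\le D-4,\quad\deg b\le D-\deg H.
$$
The kernel of the limit map consists exactly of the pairs $(kH,-k\bar q^2)$ within these degree bounds. The corresponding pairs lie in the kernel for every $\nu$, so the rank almost always equals the limit rank. The image has codimension $4\deg H$ among the polynomials of degree at most $D$.

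Consequently $P(f)=aq^2+bH$ for some $P$ of norm one and degree at most $4\deg H$. Constancy of rank lets us take $a,b$ bounded, so $P(f)\in J$.

Write $P=P_0P_1$, where the monic factor $P_0$ collects the roots that tend to $\bar f(Z)$. By (3), $P_1(f)^2-c\in\mathcal T'$ for some $c>0$. Multiplying by $P_0(f)^2$ gives $-P_0(f)^2\in\mathcal T'$. Thus $P_0^2$ has the required property.

*Step 3: $q\in\mathcal T'$.* Apply Step 2 to a linear function that separates the points of $Z$, and factor $P$ according to the limits of its roots. The factors are pairwise comaximal in $\mathcal B[t]$. The Chinese remainder theorem gives elements $e_p\in\mathcal A$, $p\in Z$, with
$$
e_p^2\equiv e_p,\qquad\sum_pe_p\equiv1\pmod J,
$$
such that $\bar e_p$ equals $1$ at $p$ and $0$ elsewhere on $Z$.

If $\bar c(p)>0$, then (3) applies to $e_p^2c+(1-e_p)^2$, and multiplication by $e_p^2$ gives $e_pc\in\mathcal T'$. Hence (1) gives $e_ps^2q\in\mathcal T'$. By Step 2, $e_ps+1-e_p$ is invertible modulo $J$, since its limit has no zero on $Z$. Multiplying by the square of the inverse gives $e_pq\in\mathcal T'$. Now sum over $p$.

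*Step 4: $q\in\mathcal T$.* By Step 3, $q+\kappa q^2\in\mathcal T$ for some $\kappa\in\mathcal A$. After increasing $\kappa$ we may assume $\bar\kappa>0$ on $\mathcal S$. By Weierstrass approximation, there is a polynomial $\theta$ with $\theta>\bar\kappa/(1+\bar\kappa\bar q)$ and $\theta\bar q<1$ on $\mathcal S$. Then
$$
q=(1-\theta q)(q+\kappa q^2)+\big(\theta(1+\kappa q)-\kappa\big)q^2\in\mathcal T. \qquad∎
$$

### 2.4 The PSD case

**Proposition 2.7.** *Let $q$ be a sequence in $\mathcal N(\mathcal S)$ with $\|q\|=1$. Suppose $\bar q$ is PSD and vanishes at $p\in\mathcal S$. Then $q+Cr^{-8}$ is certified near $p$ for some $C$. One can take $C=0$ unless $p$ is a vertex with an active reverse-convex constraint.*

*Proof.* If $p$ is interior, complete a square to write $q=\ell^2+\pi(t)$ in convergent affine coordinates. Then $\pi\ge0$ on a fixed interval, and Lemma 2.3 applies. So let $p\in\partial\mathcal S$.

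*A normal form.* At a vertex, label the active constraints so that $\bar q$ is positive in the tangent direction of the curve $\Gamma=\{g_2=0\}$. If only $g_1$ is active, let $\Gamma$ be a line through $p$ that is transversal to $g_1=0$ and has this positivity property.

Minimize $q$ along $\Gamma$ near $p$. Let $t$ be an affine function with unit gradient that vanishes on the tangent of $\Gamma$ at the minimizer. Completing the square along this tangent gives $q=\ell^2+\pi(t)$, where $\ell$ is affine and vanishes at the minimizer. The curve $\Gamma$ then has an equation $t=\ell^2\varphi(\ell)$. Define
$$
\xi=t-\ell^2\varphi(\ell),\qquad \eta=\ell\sqrt{1+\varphi(\ell)\,\pi'\big(\tfrac{t+\xi}2\big)} .
$$
Since $\bar\pi'(0)=0$, these are tame coordinates, and $q=\eta^2+\pi(\xi)$.

Write the curve $g_1=0$ as $\eta=-\gamma(\xi)$, and put $w=\eta+\gamma(\xi)$. With suitable signs, $w$ is $g_1$ times a positive unit, and at a vertex $\xi$ is $g_2$ times a positive unit. Restricting to the line $\ell=0$ shows that $\gamma$ is a positive unit times a polynomial of degree at most two.

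Let $I=[0,\delta]$ at a vertex and $I=[-\delta,\delta]$ otherwise; we shrink $\delta\le1$ freely. Minimizing $q$ over $w\ge0$ gives
$$
\pi+\min(\gamma,0)^2\ge0\quad\text{on }I. \tag{4}
$$
For any function $\lambda(\xi)$,
$$
q=(w-\gamma-\lambda/2)^2+\lambda w+\Psi(\lambda),\qquad\Psi(\lambda):=\pi-\lambda\gamma-\lambda^2/4. \tag{5}
$$
Call $\lambda$ *admissible* where $\lambda\ge0$ and $\Psi(\lambda)\ge0$. By Lemma 2.3, a tame $\lambda$ that is admissible on $I$ certifies $q$.

The choice $\lambda=0$ is admissible where $\pi\ge0$, and $\lambda=-2\gamma$ is admissible where $\gamma\le0$. By (4), we may therefore assume that both $\pi$ and $\gamma$ change sign at points of $I$ tending to $0$. Write $\pi=\kappa\pi_0$ and $\gamma=\beta\gamma_0$, where $\kappa,\beta>0$ are the norms of the polynomial factors. Then $\bar\pi_0$ and $\bar\gamma_0$ vanish at $0$ to order one or two. There are four cases.

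*Case 1: $\bar\gamma_0$ has a simple zero, and $\bar\pi_0$ has a simple zero or is convex.* Put $X=e^{-K\xi}\gamma_0$ and $Y=e^{-2K\xi}\pi_0$. In the limit, $d^2Y/dX^2$ at $\xi=0$ has the sign of
$$
\bar\pi_0''-\bar\pi_0'\bar\gamma_0''/\bar\gamma_0'-2K\bar\pi_0' .
$$
Choose $K$ to make this positive. Then, over a fixed interval, $\kappa Y-\mu\beta X-\mu^2/4$ is convex in $X$ and concave in $\mu$. By (4), its maximum over $0\le\mu\le2\max|\beta X|$ is nonnegative at every point. The minimax theorem gives a single $\mu$ that works at all points. Thus $\lambda=\mu e^{K\xi}$ is admissible.

*Case 2: $\bar\gamma_0$ has a simple zero, and $\bar\pi_0$ is a negative multiple of $\xi^2$.* By (4), $\gamma$ is negative away from $0$. This forces $I=[0,\delta]$ and $\gamma=\beta u(b-\xi)$, with $u$ a positive unit and $0<b\to0$. Put
$$
P=\frac{\gamma^2+\pi}{\beta^2u^2}=(\xi-b)^2-\kappa'\omega,\qquad\kappa'=\frac{\kappa}{\beta^2},\quad\omega=-\frac{\pi_0}{u^2}.
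$$
By (4), $P\ge0$ on $I$ and $P(0)\ge b^2$. In particular $\kappa'$ is bounded. It suffices to find a tame $k$ with $k^2\le P$ and $k\ge b-\xi$ on $I$, for then $\lambda=2\beta u(k+\xi-b)$ is admissible.

Suppose $\bar\kappa'>0$. The function $\gamma^2+\pi$ is the restriction of $q$ to the arc $g_1=0$. The construction of (2), applied to $q/\beta^2$ on this arc, gives a tame $k$ with $k^2\le P$ and $k(0)=\sqrt{P(0)}\ge b$. In the limit, $|\bar k'(0)|<1$. Hence $k+\xi$ increases on a fixed interval, as required.

Suppose $\kappa'\to0$. Weierstrass preparation gives $P=V^2Q$, with $V\to1$ and $Q\to\xi^2$ a monic quadratic. Divide $\omega$ by $Q$, with quotient $\theta_1$; then $\theta_1$ is a positive unit. Uniqueness of Weierstrass division gives $V^2=1-\kappa'\theta_1$. Hence $1/V=1+\kappa'\theta$ for a positive unit $\theta$.

Let $z=\sqrt{Q(0)}$ and $k=V(z-\xi)$. Since $Q\ge0$ on $[0,\infty)$, we have $Q\ge(z-\xi)^2$ there, so $k^2\le P$. Moreover,
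$$
(k+\xi-b)/V=z-b+\kappa'\theta(\xi)(\xi-b).
$$
This is nonnegative at $0$ and increases on a fixed interval.

*Case 3: $\bar\gamma_0$ has a double zero and $\bar\gamma_0''(0)<0$.* The region $\{\xi\in I,\ \eta\ge-\gamma(\xi)\}$ is convex in the coordinates $(\xi,\eta)$. The quadratic $\eta^2+\pi(\xi)$ is nonnegative on it and has exactly one negative eigenvalue. Lemma 2.2 gives affine functions $\ell_i=\alpha_iw+\rho_i(\xi)$ with $\alpha_i\ge0$ and $\rho_i\ge0$ on $I$. They can be taken bounded, because $0\le\ell_1\ell_2\le q$ on the region.

For $\lambda=\alpha_1\rho_2+\alpha_2\rho_1$, the function $q-\lambda w$ is nonnegative for all real $w$. By (5), $\lambda$ is admissible.

*Case 4: $\bar\gamma_0$ has a double zero and $\bar\gamma_0''(0)>0$.* Now $g_1$ is reverse convex, and $\gamma=u(\xi)(\xi-a)(\xi-b)$, with $u$ a positive unit and $a<b$ tending to $0$.

Suppose first that $p$ is not a vertex, or that $\pi(0)\ge0$. By (4), $\pi$ is convex and is negative only on a shrinking subinterval of $I$. So $\{q<0\}$ is a shrinking open ellipse on which no constraint other than $g_1$ is violated. It therefore lies in $\{g_1<0\}$, and the S-lemma gives $q\in T_1$.

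There remains the case where $p$ is a vertex and $\pi(0)<0$, so that $a<0<b$. Put $\sigma=b-a$. If $\sigma\le r^{-2}$, take $\lambda=0$; then (4) gives $\Psi(0)\ge-C\sigma^4\ge-Cr^{-8}$. Assume $\sigma>r^{-2}$.

In the variable $X=\xi/\sigma$, the function $\gamma/\sigma^2$ converges to a quadratic with two simple roots. Let $X_0\in[0,1]$ be the larger root. Since $\pi\ge0$ to the right of $b$, the normalized limit of $\pi(\sigma X)$ is positive at $X_0$, has a simple zero there, or has a convex double zero there. Thus either $\lambda=0$ or the argument of Case 1 gives an admissible function near $X_0$. To the left of $X_0$ we can use $-2\gamma$, and to the right we can use $0$.

The admissible values at each point form an interval. So we may combine these choices with a smooth partition of unity in $X$ consisting of squares. This gives a function admissible on all of $I$, of the form
$$
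\lambda=\sigma^2\big[(X-a/\sigma)f_1(X)^2+f_2(X)^2\big], \tag{6}
$$
where $f_1,f_2$ vanish for $X\ge2$ and have uniformly bounded derivatives of each order on $[0,\infty)$.

Each $f_i$ has a polynomial approximation $f_{i,r}(\xi)$ of degree at most $r$ with
$$
|f_{i,r}(\xi)-f_i(X)|\le C(r^2\sigma)^{-4}(1+X)^{-4},\qquad0\le\xi\le1. \tag{7}
$$
To see this, substitute $\xi=\sin^2(\vartheta/2)$. The resulting even periodic function is supported in $|\vartheta|\le C\sqrt\sigma$ modulo $2\pi$, and its $j$th derivative is $O(\sigma^{-j/2})$. Convolve it with $r\chi(r\vartheta)$, where $\chi$ is an even Schwartz function whose Fourier transform equals $1$ near $0$ and is supported in $[-1,1]$. The result is a polynomial in $\xi$ of degree at most $r$. Taylor's formula bounds the error by $C(r\sqrt\sigma)^{-8}$. For $2C\sqrt\sigma\le|\vartheta|\le\pi$, the decay of $\chi$ bounds it by $C(r|\vartheta|)^{-8}$. This proves (7).

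Replace $f_i$ by $f_{i,r}$ in (6). We obtain a polynomial $\lambda_r$ of degree $O(r)$ that is bounded and nonnegative on $[0,1]$, with
$$
|\lambda_r-\lambda|\le C\sigma^2(r^2\sigma)^{-4}(1+X)^{-3}.
$$
Since $|\gamma|+\lambda+\lambda_r\le C\sigma^2(1+X)^2$ on $I$, it follows that
$$
\Psi(\lambda_r)\ge-C\sigma^4(r^2\sigma)^{-4}=-Cr^{-8}.
$$
Identity (5) and Lemma 2.3 now certify $q+Cr^{-8}$. ∎

### 2.5 Convex regions with hollows: counting boundary contacts

Suppose that no reverse-convex constraint is active at a vertex. By regularity, $\partial\mathcal S$ is a finite union of disjoint simple closed curves. A curve containing a reverse-convex arc has no vertex, so it is a whole ellipse with infeasible interior. We call this interior a *hollow*.

Along every other curve, $\mathcal S$ is locally convex. Looking at the point of the curve farthest from the origin shows that $\mathcal S$ lies on its inner side, so the curve bounds a convex set. Thus each component of $\mathcal S$ is a compact convex set with disjoint hollows removed. These convex sets are pairwise disjoint.

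**Proposition 2.8.** *If moreover $\mathcal S$ is connected, then $\mathcal N(\mathcal S)\subset T_r$ for some $r$.*

*Proof.* Let $K=\operatorname{conv}\mathcal S$. We treat hollows as in [11]. If $q\in\mathcal N(\mathcal S)$ is negative at a point of a hollow, it is strictly convex on every line through that point. Then $\{q<0\}$ is convex and lies in the hollow, so $q\in M_1$ by the S-lemma. It remains to treat the extreme rays of $\mathcal N(K)$.

By the KKT conditions, an affine function that is nonnegative on $K$ is a nonnegative combination of $1$, affine constraints, and tangent functions $\nabla g_i(z)^\top(x-z)$, with $z$ on a curved arc of $\partial K$. These tangent functions form a compact family, and each has one zero on $\mathcal S$. By Proposition 2.6 they lie in a common $T_r$. Lemma 2.2 then gives a common order for all $q\in\mathcal N(K)$ with at most one negative eigenvalue.

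The remaining extreme rays have signature $(+,-,-)$. Take a sequence $q$ of them with $\|q\|=1$, none proportional to a constraint. By Proposition 2.6, it suffices to show that $\bar q$ is not PSD and has finitely many zeros on $K$.

Let $N(q)$ be the sum of the multiplicities of the zeros of $q$ on the closed arcs of $\partial K$, minus the number of vertices at which $q$ vanishes. We claim that
$$
N(q)\ge5. \tag{8}
$$
Otherwise some quadratic $f\notin\mathbb Rq$ vanishes with at least the same multiplicities. For small $\epsilon$, both $q\pm\epsilon f$ are nonnegative on $\partial K$ and strictly concave in some direction. They are then nonnegative on $K$, contradicting extremality.

We use three facts to estimate $N(q)$:

- The zeros of $q$ near a point of an arc have total multiplicity at most the order of $\bar q$ there.
- A zero of odd multiplicity is a vertex.
- On a straight edge, $q$ has only simple zeros, because of its signature.

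Suppose $\bar q$ is nonsingular. Its zero set on $K$ is finite unless it is proportional to a constraint. In that event, any zero of $q$ on another boundary arc is a simple zero at a vertex on the conic $\bar q=0$. So $N(q)$ counts only intersections with this conic, and $N(q)\le4$, contrary to (8).

Suppose $\bar q$ is singular. Since $\sqrt q$ is concave on $K$, we have $\bar q=\ell_1\ell_2$ with affine $\ell_i\ge0$ on $K$. We must exclude two possibilities.

*One factor, say $\ell_1$, vanishes on an edge.* Consider the face $K\cap\{\ell_2=0\}$.

- If it is the same edge, each endpoint contributes at most $2$ to $N(q)$.
- If it is empty or another edge, there are at most four endpoints, each contributing at most $1$.
- If it is an endpoint of the edge, the two endpoints contribute at most $3$ and $1$.
- If it is any other point, that point contributes at most $2$, since $\ell_2$ is tangent to at most one arc there. Each endpoint contributes at most $1$.

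Each case contradicts (8).

*We have $\bar q=\ell^2$, and $\ell$ vanishes on at most one point of $K$.* Then $N(q)\le4$ unless that point is a vertex at which $\ell$ is tangent to a curved arc $g_i=0$. In that case the other arc carries multiplicity at most $2$.

If the multiplicity on $g_i=0$ is at most $2$, then $N(q)\le4$. If it is $3$, the vertex is a zero and $N(q)\le3+2-1$. If it is $4$, all zeros on that conic have even multiplicity, so $q=\ell_0^2+\mu g_i$ for a nonzero affine $\ell_0$. The signature forces $\mu>0$, which contradicts extremality. ∎

### 2.6 Lower bounds

The results of this subsection hold in any dimension $n\ge2$. Let $x(t)$ parametrize a line $L$, and let $t(x)$ be the parameter of the orthogonal projection of $x$ onto $L$. If a univariate quadratic $\pi$ satisfies $\pi(t)+\operatorname{dist}(x(t),\mathcal S)^2\ge0$ for all $t\in t(\mathcal S)$, then
$$
q(x)=\pi(t(x))+\operatorname{dist}(x,L)^2\in\mathcal N(\mathcal S). \tag{9}
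$$
A certificate for $q+\varepsilon$ restricts to $\pi+\varepsilon=\sum_e\sigma_eg^e$ on $L$. We choose lines that cross $\mathcal S$ in one place and narrowly miss it in another. In both constructions $\|q\|$ stays bounded.

**Proposition 2.9.** *Let $\mathcal S$ be compact and defined by nonzero polynomials of any degrees. Suppose a segment from an interior point of $\mathcal S$ to another point of $\mathcal S$ meets the unbounded component of $\mathbb R^n\setminus\mathcal S$. Then $\varepsilon_r\ge e^{-Cr}$ for some $C$.*

*Proof.* Perturb the interior point $a$ so that all $g_i(a)>0$. Move the exterior point of the segment far away along a polygonal path $y(s)$ outside $\mathcal S$, and put $x_s(t)=a+t(y(s)-a)$. The ray $x_s([1,\infty))$ meets $\mathcal S$ at the start of the path and misses it at the end. Let $s=0$ denote the last time it meets $\mathcal S$, say at $x_0(t_0)$ with $t_0>1$.

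For small $s>0$, the distance from the ray to $\mathcal S$ is positive and semialgebraic in $s$, hence at least $s^N$ for some $N$. So (9) applies to $\pi=\kappa(1-t)$ with $\kappa=cs^{2N}$.

Suppose $q+\varepsilon\in T_r$ with $\varepsilon\le\kappa(t_0-1)/2$. On a fixed interval about $t=0$, all $g^e$ are bounded below by a positive constant, so $0\le\sigma_e\le C\kappa$ there. Chebyshev growth gives $\sigma_e\le\kappa e^{Cr}$ at $t_0$, where $g^e\ge-Cs$. Evaluation at $t_0$ yields $(t_0-1)/2\le se^{C'r}$. This fails for $s=e^{-C''r}$ with $C''$ large, and the bound follows. ∎

**Lemma 2.10.** *Fix $0<\delta\le1$ and $k$. If $\deg P\le2r$ and $|P(t)|\le\prod_j(1+r^2t_j)^2$ on $[0,\delta]^k$, then $|P|\le C$ on the complex polydisc $|t_j|\le cr^{-2}$.*

*Proof.* Substitute $t_j=\delta\sin^2\vartheta_j$ and multiply by $\prod_j\big(\sin r\vartheta_j/(r\sin\vartheta_j)\big)^4$. The product is a trigonometric polynomial of degree at most $8r$ in each variable, bounded by $4^k$ for real arguments. It is therefore bounded by a constant for complex $|\vartheta_j|\le1/r$. There the multiplier is bounded away from zero. ∎

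**Proposition 2.11.** *Let $\mathcal S$ be compact and defined by polynomials of degree at most two. Suppose $g_1$ and $g_2$ are active at $v\in\mathcal S$, and $\nabla g_1(v)\ne0$. Suppose some $d$ satisfies*
$$
\nabla g_1(v)^\top d=0,\qquad d^\top\nabla^2g_1\,d>0,\qquad\nabla g_j(v)^\top d>0\ \text{ for every other active }g_j.
$$
*Then $\varepsilon_r\ge cr^{-8}$ for some $c>0$ and all large $r$.*

*Proof.* Scale $d$ so that $d^\top\nabla^2g_1d=2$, and choose $d'$ with $\nabla g_1(v)^\top d'=-1$. Let $\sigma=c_0r^{-2}$, and fix $0<\alpha<1$; the constants $c_0$ and $\alpha$ are chosen below. Consider the line
$$
x(t)=v+\alpha\sigma^2d'+t(d+\sigma d').
$$
With $t=\sigma X$, as $r\to\infty$ we have
$$
g_1/\sigma^2\to X^2-X-\alpha,\qquad g_j/\sigma\to(\nabla g_j(v)^\top d)X \tag{10}
$$
for the other active $g_j$. The inactive constraints tend to positive constants.

For a small fixed $\delta$ and large $r$, the line is feasible on $[3\sigma,\delta]$. Also $g_1\le-\alpha\sigma^2/2$ on $[-\alpha\sigma/4,\sigma/2]$, and $g_2\le-c|t|$ on $[-\delta,-\alpha\sigma/4]$. The distance to $\mathcal S$ is at least a constant times the constraint violation. So (9) applies to
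$$
\pi(t)=\kappa\sigma^3(t-\sigma/2)(1+t/\delta),
$$
where $\kappa$ is a small multiple of $\alpha^2$.

Suppose $q+\varepsilon\in T_r$ with $\varepsilon\le\kappa\sigma^4/4$, and divide the restricted certificate by $\kappa\sigma^4$. On $[3\sigma,\delta]$, each term lies between $0$ and $1+2t/\sigma$. Apply Lemma 2.10 at the endpoint $3\sigma$. If $c_0$ is small, each term is bounded on the complex disc $|X|\le3$ by a constant independent of $\alpha$.

The rescaled constraints in (10) are bounded away from zero on $|X|=3$. By the maximum principle, their multipliers are bounded at $X=0$, again independently of $\alpha$. The certificate therefore has value at least $-C\alpha-o(1)$ at $X=0$. But its value there is at most $-\frac12+\frac14$. This is a contradiction for small $\alpha$, so $\varepsilon>\kappa\sigma^4/4=cr^{-8}$. ∎

### 2.7 Proof of the main theorem

*Proof of Theorem 2.1.* Part 1 is Proposition 2.8. In part 2, the convex hulls of the components are disjoint, so the complement of their union is connected. Proposition 2.9 gives the lower bound. In part 3, apply Proposition 2.11 with $d$ tangent to the reverse-convex arc.

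For the upper bounds, let $q$ be any sequence of unit norm in $\mathcal N(\mathcal S)$. At a point where some $g_i<0$, the identity $q=(q+A)+g_i\cdot(-A/g_i)$ with $A$ large certifies $q$ by Lemma 2.3. At points of $\mathcal S$, use Lemmas 2.3 and 2.5, or Proposition 2.7. There are finitely many vertices, so Lemma 2.4 gives a constant $C$ with
$$
q+Cr^{-8}\in T_{Cr}\quad\text{for all }r\ge C \tag{11}
$$
and almost all $\nu$.

A single $C$ works for all unit $q\in\mathcal N(\mathcal S)$. Otherwise we could choose the $\nu$th member of the sequence to violate (11) with $C=\nu$. This proves the upper bound in part 3. In part 2, Proposition 2.7 incurs no loss, and the same argument gives $q+e^{-r/2}\in T_{Cr}$. ∎

## 3 Characterization of exactness without products

**Theorem 3.1.** *Let $\mathcal S\subset\mathbb R^n$, $n\ge2$, be given by a regular system.*

1. *If no point of $\mathcal S$ has two active constraints, then $\mathcal N(\mathcal S)=M_1$.*
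2. *Otherwise $\varepsilon_r^M\ge cr^{-8}$ for some $c>0$ and all large $r$, so no order is exact.*

Part 1 is the known case [11]. The new statement is part 2.

*Proof.* In part 1, each component of $\partial\mathcal S$ is a compact smooth component of a quadric, hence an ellipsoid. So $\mathcal S$ is a solid ellipsoid with disjoint ellipsoidal hollows. A quadratic in $\mathcal N(\mathcal S)$ that is negative in a hollow lies in $M_1$, as in Proposition 2.8. Any other is nonnegative on the solid ellipsoid and lies in $M_1$ by the S-lemma.

For part 2, regularity provides $v\in\mathcal S$ with exactly two active constraints, $g_1$ and $g_2$. Suppose one of them, say $g_1$, has a tangent direction $d$ with $d^\top\nabla^2g_1d>0$. After a perturbation and a change of sign, $\nabla g_2(v)^\top d>0$. Proposition 2.11 then applies.

Assume that neither has such a direction. We first find an indefinite quadratic form $q$ in $x-v$ that is nonnegative on $\mathcal S$. If both constraints are affine, take $q=g_1g_2$.

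Otherwise let $g_1$ be quadratic. By irreducibility, it does not vanish identically on its tangent hyperplane. Hence there is a tangent direction $d$ with $d^\top\nabla^2g_1d<0$ and $\nabla g_2(v)^\top d>0$. Tilt $d$ slightly so that $\nabla g_1(v)^\top d<0$. Then $g_1(v+td)\ge0$ only for small $t\le0$, where $g_2<0$ unless $t=0$. So the line meets $\mathcal S$ only at $v$, and neither $d$ nor $-d$ lies in the tangent cone of $\mathcal S$ at $v$. By compactness, for large $A$,
$$
q=A\operatorname{dist}(x,v+\mathbb Rd)^2-\big(d^\top(x-v)\big)^2\in\mathcal N(\mathcal S).
$$

Suppose that $q+\varepsilon=\sigma_0+\sum_i\sigma_ig_i\in M_r$ along a sequence with $r\to\infty$ and $r^4\varepsilon\to0$. The set $\mathcal S$ contains a parallelepiped with a corner at $v$, on which every term lies between $0$ and $q+\varepsilon$. Substitute $x=v+r^{-2}y$ and multiply by $r^4$. By Lemma 2.10 and Montel's theorem, the terms converge along a subsequence to analytic functions near $y=0$.

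Each limit is $O(|y|^2)$ on an open cone, so it has no constant or linear part. For $i=1,2$, the quadratic part of the limit of $\sigma_ig_i$ is even and has the weak sign of $\nabla g_i(v)^\top y$. It is therefore zero. All other limits are nonnegative near $0$, so their quadratic parts are PSD. This contradicts the indefiniteness of $q$. In this case we even obtain $\varepsilon^M_r\ge cr^{-4}$. ∎

## 4 Conclusion

For regular planar quadratic regions, the hierarchy with products reaches the lifted convex hull exactly when the region is convex apart from disjoint elliptic hollows. Several such components give an exponentially small error, and a vertex on a reverse-convex arc gives the rate $r^{-8}$. In particular, the exact formulation of [1] cannot be replaced by any level of this hierarchy.

The constants and the exact order in Theorem 2.1 depend on the constraints, and our compactness arguments do not estimate them. The upper bounds are proved only for quadratic objectives in two variables. The obstructions and the characterization in Theorem 3.1 hold in every dimension $n\ge2$.

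## References

[1] Y. Zhang, Y. Ouyang, B. Yang. Quadratic convexification of a square truncated by a hyperbola. arXiv:2608.26639 (2026).

[2] Y. Zhang, Y. Ouyang, B. Yang. Nonnegative quadratics over a quadrant with a bilinear constraint. arXiv:2608.16836 (2026).

[3] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11 (2001).

[4] K. Schmüdgen. The $K$-moment problem for compact semi-algebraic sets. *Math. Ann.* 289 (1991).

[5] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.* 146 (2014).

[6] J. W. Helton, J. Nie. Semidefinite representation of convex sets. *Math. Program.* 122 (2010).

[7] T.-L. Kriel, M. Schweighofer. On the exactness of Lasserre relaxations for compact convex basic closed semialgebraic sets. *SIAM J. Optim.* 28 (2018).

[8] T. Netzer, D. Plaumann, M. Schweighofer. Exposed faces of semidefinitely representable sets. *SIAM J. Optim.* 20 (2010).

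[9] J. Gouveia, T. Netzer. Positive polynomials and projections of spectrahedra. *SIAM J. Optim.* 21 (2011).

[10] K. M. Anstreicher, S. Burer. Computable representations for convex hulls of low-dimensional quadratic forms. *Math. Program.* 124 (2010).

[11] B. Yang, K. Anstreicher, S. Burer. Quadratic programs with hollows. *Math. Program.* 170 (2018).

[12] A. Joyce, B. Yang. Convex hull results on quadratic programs with non-intersecting constraints. *Math. Program.* 205 (2024).

[13] M. Laurent, L. Slot. An effective version of Schmüdgen's Positivstellensatz for the hypercube. *Optim. Lett.* 17 (2023).

[14] L. Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel. *SIAM J. Optim.* 32 (2022).

[15] G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity* 12 (1996).

[16] L. Baldi, L. Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. *SIAM J. Appl. Algebra Geom.* 8 (2024).

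[17] F. Bach, A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. *SIAM J. Optim.* 33 (2023).

[18] C. Scheiderer. Distinguished representations of non-negative polynomials. *J. Algebra* 289 (2005).

[19] C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. *SIAM J. Appl. Algebra Geom.* 2 (2018).

[20] M. Marshall. *Positive Polynomials and Sums of Squares.* American Mathematical Society (2008).

[21] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer (1998).
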